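\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{fullpage,booktabs,graphicx}

\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{proposition}[definition]{Proposition}

\DeclareMathOperator{\Regret}{Regret}
\DeclareMathOperator{\Gain}{Gain}
\DeclareMathOperator{\Rad}{Rad}
\DeclareMathOperator{\Val}{Val}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\norm}[1]{\left\|{#1}\right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\op}{\mathrm{op}}

\title{Volatility Trading and Regularizer-Free Online Learning}
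\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parameter-free algorithms for online linear optimization need no learning rate,
but each of them is designed by hand for a particular geometry. A nearly optimal
regularizer exists for every geometry. The known general method for computing
one takes time exponential in the dimension and must be told the set of possible
rewards.

We give one polynomial-time algorithm for every norm that can be written with
Euclidean, spectral and trace norms, arbitrary linear maps, partial minimization,
and a bounded number of layers of maxima and sums. It needs no regularizer, no
learning rate and no knowledge of the rewards. On every sequence, its regret is
within a polylogarithmic factor of the empirical Rademacher complexity. It is
therefore nearly minimax optimal for all symmetric reward sets at once. The
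algorithm comes from a reduction to a trading game in which the learner's own
decisions are the prices. Combined with coin betting, it also adapts to the norm
of an unbounded competitor.
\end{abstract}

\section{Introduction}

Online Linear Optimization (OLO) is played on a convex \emph{decision set}
$K\subseteq\R^d$. At time $t$ the learner commits to $w_t\in K$, sees a reward
vector $g_t$, and earns $\ip{g_t}{w_t}$. Its \emph{regret} against $u\in K$ is
\[
\Regret_T(u)=\sum_{t=1}^T\ip{g_t}{u-w_t}\;.
\]
Suppose that $K$ is the unit ball of a norm $\norm{\cdot}$ with dual norm
$\norm{\cdot}_*$. The natural benchmark is the \emph{empirical Rademacher
complexity}
\[
\Rad_T=\E\norm{\sum_{t=1}^T\sigma_tg_t}_*\;,
\]
where the $\sigma_t$ are independent uniform signs. If the rewards arrive with
random signs, every learner has expected regret $\Rad_T$ against the best $u$,
even if it knows the rewards up to sign in advance.

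Orabona and P\'al~\cite{OP16} derived efficient parameter-free algorithms for
Hilbert spaces and for the simplex from one principle, coin betting. They
contrasted their construction with the general but non-constructive framework
of~\cite{FRS15}. Beyond such special geometries, the gap between what exists and
what can be run has remained. Mirror descent is always nearly optimal with a
suitable regularizer~\cite{SST11}, but computing that regularizer takes time
$\exp(O(d^2\log d))$ and requires access to the reward set~\cite{GSJ24}.
Affine-invariant methods are efficient, but their bounds contain a factor
$\sqrt d$~\cite{KL17}. The black-box reductions of~\cite{CO18} assume that a
good learner for the unit ball is already available.

The closest work is that of Foster, Rakhlin and Sridharan~\cite{FRS17}. They
showed that, up to logarithms, regret $\beta\Rad_T$ is attainable, where $\beta$
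is the UMD (unconditional martingale difference) constant of the norm. They also
asked when this can be done efficiently. Their algorithm needs a Burkholder
function for the norm, which they supply for $\ell_p$ norms, group norms and
Hilbert spaces. Adaptive bounds for trace-norm and spectral-norm balls were later
obtained from dedicated potentials~\cite{FRS18,JMMM26}. These constructions do
not combine. Intersecting two balls, or adding linear equations, can lower
$\Rad_T$ by a polynomial factor. The dual norm then becomes a quotient norm, for
which we know of no way to evaluate a Burkholder function efficiently. See
Table~\ref{table:bounds}.

\begin{table}[t]
\centering
\resizebox{\linewidth}{!}{%
\begin{tabular}{l l l l}
\toprule
Algorithm & Geometry & Regret & Computation\\
\midrule
Coin betting~\cite{OP16} & Hilbert space, simplex & optimal for one reward set & polynomial\\
AdaGrad~\cite{DHS11} & $\ell_\infty$ ball & $O(\Rad_T)$ & polynomial\\
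Lazy Newton~\cite{KL17} & any norm & $\widetilde O(\sqrt{dT})$ if $\norm{g_t}_*\le1$ & polynomial\\
Optimal regularizer~\cite{SST11,GSJ24} & any norm & optimal rate for a given reward set & exponential\\
ZigZag~\cite{FRS17} & UMD constant $\beta$ & $\widetilde O(\beta\Rad_T)$ & needs a Burkholder function\\
This paper, Sec.~\ref{sec:reduction} & any formula of bounded depth & $\widetilde O(\Rad_T)$ & polynomial\\
\bottomrule
\end{tabular}}
\caption{Algorithms for OLO in different geometries.}
\label{table:bounds}
\end{table}

\textbf{Contributions.} We give an algorithm whose input is a \emph{formula} for
the norm. For a formula of size $m$ and depth $h$, it runs in polynomial time and,
with high probability, guarantees on every reward sequence
\[
\Regret_T(u)\le O\Bigl((10\log_24m)^h\,(\log2m\cdot\log2T)^{3/2}\Bigr)\cdot\Rad_T\;.
\]
Depth one already covers every symmetric polytope given by its facets or its
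vertices, and every intersection of spectral-norm, trace-norm and Euclidean
constraints on linear images of $u$. The \emph{existence} of a learner with a
polylogarithmic factor can be deduced from~\cite{FRS17} and the stability of the
UMD property~\cite{HNVW16}. Our contribution is to make it efficient.

The method is to place the bets on the learner's decisions instead of on the
rewards. We construct a trader who profits whenever the decisions fluctuate, and
we let the learner move against the trader. Linear equations on the decisions
only restrict the prices that the trader sees, so they cost nothing. We then show
that traders can be composed along the formula.

\section{Preliminaries}

For matrices, $\norm{\cdot}_\op$ and $\norm{\cdot}_{\tr}$ are the spectral and
trace norms, and $\norm{\cdot}_2$ is the Euclidean (Frobenius) norm. We use the
following facts. If $Z=\norm{\sum_s\sigma_sa_s}$ in any normed space, then
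\cite{LO94,DG99}
\begin{equation}
\label{eq:kahane}
(\E Z^2)^{1/2}\le\sqrt2\,\E Z\;,\qquad
(\E Z^p)^{1/p}\le\sqrt{2p}\,\E Z\quad(p\ge2)\;.
\end{equation}
Multiplying the $a_s$ by numbers in $[-1,1]$ does not increase $\E Z$. This is the
\emph{contraction principle}, and it gives $\norm{g_t}_*\le\Rad_T$ for $t\le T$.
For symmetric $n\times n$ matrices~\cite[Theorem 4.1.1]{Tropp15},
\begin{equation}
\label{eq:khintchine}
\E\Bigl\|\sum_s\sigma_sA_s\Bigr\|_\op\le\Bigl(2\ln(2n)\Bigl\|\sum_sA_s^2\Bigr\|_\op\Bigr)^{1/2}\;.
\end{equation}

\textbf{Formulas.} A \emph{formula} is a rooted tree whose internal nodes, the
\emph{gates}, are labeled $\max$ or $+$. Each leaf $b$ has its own variable $x_b$.
This is either a vector in $\R^{n_b}$, measured by $\norm{\cdot}_2$, or a
symmetric $n_b\times n_b$ matrix, measured by $\norm{\cdot}_\op$ or
$\norm{\cdot}_{\tr}$. Evaluating the tree defines a norm $N$ on the space $\cX$ of
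tuples $x=(x_b)_b$, with dual norm $N^*$. The \emph{size} is $m=\sum_bn_b$. The
\emph{depth} $h$ is the largest number of gates on a path from the root to a leaf.
Since $N$ lies between the maximum and the sum of the leaf norms,
\begin{equation}
\label{eq:round}
\norm{x}_2/\sqrt m\le N(x)\le\sqrt m\,\norm{x}_2\;.
\end{equation}
A norm on $\R^d$ is \emph{given by the formula} if
\begin{equation}
\label{eq:norm}
\norm{u}=\min\{N(x):x\in\cL,\ Px=u\}
\end{equation}
for a linear subspace $\cL\subseteq\cX$ and a linear map $P$ from $\cL$ onto
$\R^d$. We write $\cB$ for its unit ball.

This covers every norm built from terms $\norm{Au}_2$, $\norm{Au}_\op$ and
$\norm{Au}_{\tr}$, with linear $A$, by maxima, sums and minimization over auxiliary
variables. Indeed, all minimizations can be moved to the outside, and $\cL$ is the
set of possible tuples of arguments of the terms. A rectangular matrix $M$ is
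represented by $\left(\begin{smallmatrix}0&M\\M^\top&0\end{smallmatrix}\right)$.

\textbf{Computation.} We work with exact real arithmetic. Our algorithms use
eigendecompositions, and they solve Euclidean projection and linear optimization
problems over $\{x\in\cL:N(x)\le1\}$, with the extra constraint $Px\in K$ when
$K\ne\cB$. For $K=\cB$ these are semidefinite programs of polynomial size. By
\emph{polynomial time} we mean polynomially many such steps and arithmetic
operations.

\textbf{Trading.} A \emph{price path} is a sequence $x_0,\dots,x_t\in\cX$ with
$t\le T$ and $N(x_s)\le1$ for all $s$. After seeing $x_0,\dots,x_s$, a trader takes
a \emph{position} $F_s\in\cX$. Its gain is
\[
\Gain_t=\sum_{s=1}^t\ip{F_{s-1}}{x_s-x_{s-1}}\;.
\]
The \emph{volatility} of the path at a leaf $b$ is the expected leaf norm of
$\sum_s\sigma_s(x_{s,b}-x_{s-1,b})$. The volatility $\vol(x_0,\dots,x_t)$ is
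obtained by feeding these numbers through the gates. It is homogeneous, it is
subadditive when paths are concatenated, and $\vol(x,x')=N(x'-x)$.

\section{Warm-Up: From Trading to One-Dimensional Online Linear Optimization}
\label{sec:warmup}

Let the prices lie in $[-1,1]$. The trader $F_s=-x_s$ buys when the price falls and
sells when it rises. With $V=\sum_{s=1}^T(x_s-x_{s-1})^2$, it gains
\begin{equation}
\label{eq:contrarian}
\Gain_T=\tfrac12(V-x_T^2+x_0^2)\ge\tfrac12(V-1)\ge\sqrt V-1\;.
\end{equation}

Now let a learner on $K=[-1,1]$ set the prices. It starts at $x_0=0$ and predicts
$w_s=x_{s-1}$. After seeing $g_s$, it moves to a price at which the reward is
balanced by $\lambda>0$ times the change in the trader's position:
\begin{equation}
\label{eq:balance}
\ip{g_s+\lambda(F_s-F_{s-1})}{u-x_s}\le0\qquad\text{for all }u\in K\;.
\end{equation}
For any trader, summation by parts gives
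\begin{equation}
\label{eq:parts}
\sum_{s=1}^t\ip{F_s-F_{s-1}}{u-x_s}=\Gain_t+\ip{F_t}{u-x_t}-\ip{F_0}{u-x_0}\;.
\end{equation}
Summing \eqref{eq:balance} and using the Cauchy--Schwarz inequality, we obtain
\[
\Regret_T(u)\le3\lambda-\lambda\Gain_T+\sum_{s=1}^Tg_s(x_s-x_{s-1})
\le4\lambda+\Bigl(\sqrt{\textstyle\sum_sg_s^2}-\lambda\Bigr)\sqrt V\;.
\]
If $\lambda^2\ge\sum_sg_s^2$, the trader's gain pays for the learner's movement and
the regret is at most $4\lambda$.

Here \eqref{eq:balance} is just projected gradient ascent. However, the argument
used only that the positions are bounded and that the gain grows with the
volatility. To generalize it, we need such a trader for every formula, and a way
to meet \eqref{eq:balance} when the position is a discontinuous function of the
price.

\section{Designing a Trading Strategy: Volatility Traders}

\begin{definition}[Volatility Trader]
Let $\kappa\ge1$. A deterministic trader is a \textbf{$\kappa$-trader} for a
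formula if, on every price path $x_0,\dots,x_t$ with any starting point,
\[
N^*(F_t)\le1\qquad\text{and}\qquad\Gain_t\ge\frac{\vol(x_0,\dots,x_t)}{\kappa}-1\;.
\]
\end{definition}

If the prices form a martingale, the expected gain is zero. A $\kappa$-trader is
thus a pathwise square-function inequality, of the kind studied
in~\cite{ABPST13,BS15} and related to regret bounds in~\cite{RS17}. We need
versions that can be computed and composed. Throughout,
$q=\lfloor\log_2T\rfloor+2$.

\begin{theorem}[Traders for Leaves]
\label{thm:leaves}
The Euclidean norm has a $1$-trader. The spectral and trace norms on symmetric
$n\times n$ matrices have $\kappa$-traders with $\kappa=18q^{3/2}\ln(8n)$.
\end{theorem}

The Euclidean case is the calculation \eqref{eq:contrarian}. The matrix cases,
proved in Appendix~\ref{app:leaves}, are pathwise forms of the noncommutative
Burkholder--Gundy inequality~\cite{PX97}, with logarithmic losses. They combine
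matrix exponential weights~\cite{TRW05} and the hyperbolic entropy~\cite{GHS20}
with the Rademacher--Menshov decomposition of time.

\begin{theorem}[Traders for Gates]
\label{thm:gates}
If each of the $k$ children of a gate has a $\kappa$-trader, then the gate has a
$10\log_2(4k)\,\kappa$-trader. At any time it runs one copy of each child's trader.
\end{theorem}

The proof is in Appendix~\ref{app:gates}. At a $\max$ gate we split an endowment
among $k$ gamblers who reinvest their gains. Each one's wealth grows exponentially
in its child's volatility, so the logarithm of the total wealth detects the
maximum. This is a betting version of the good-$\lambda$ method~\cite{Burk73}. At a
$+$ gate, each child is traded at the scale of its largest price so far. Changes
of scale are financed by selling short at new maxima, as in the pathwise Doob
inequality~\cite{ABPST13}.

By induction on the depth, every formula has a polynomial-time $\kappa$-trader with
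\begin{equation}
\label{eq:kappa}
\kappa=\kappa_0\,(10\log_24m)^h\;,\qquad
\kappa_0=\begin{cases}1&\text{if all leaves are Euclidean,}\\
18q^{3/2}\ln(8m)&\text{otherwise.}\end{cases}
\end{equation}

\section{From Trading to OLO over a Convex Set}
\label{sec:reduction}

Fix a norm of the form \eqref{eq:norm} and a closed convex set $K$ with
$0\in K\subseteq\cB$. The learner works in
\[
\widetilde K=\{x\in\cL:N(x)\le1,\ Px\in K\}\;,
\]
which satisfies $P\widetilde K=K$. Let $f_t\in\cL$ be the vector with
$\ip{f_t}{x}=\ip{g_t}{Px}$ for all $x\in\cL$, and put $c_m=6\sqrt{\ln(8m)}$. The
proofs for this section are in Appendix~\ref{app:reduction}.

The first lemma replaces the Cauchy--Schwarz step of the warm-up. Its two factors
refer to different spaces. The volatility is measured in $\cX$, whereas $\Rad_t$ is
measured in the dual of \eqref{eq:norm}. This is why the trader need not know $\cL$
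or $P$.

\begin{lemma}[Cost of Movement]
\label{lem:pairing}
For any $g_1,\dots,g_t\in\R^d$ and any price path $x_0,\dots,x_t\in\cL$,
\[
\sum_{s=1}^t\ip{f_s}{x_s-x_{s-1}}\le c_m\Rad_t\cdot\vol(x_0,\dots,x_t)\;.
\]
\end{lemma}

Condition \eqref{eq:balance} may have no solution for our traders. But the analysis
tests it only against the fixed competitor, so it suffices that it hold in
expectation for a random $x_s$. Such a distribution can be found by gradient steps,
whatever the vector field. This device is known from forecast hedging~\cite{FH21}
and expected variational inequalities~\cite{ZAT25}. It gives
Algorithm~\ref{alg:prices}.

\begin{algorithm}[t]
\caption{Random prices from a trader}
\label{alg:prices}
\begin{algorithmic}[1]
\REQUIRE Horizon $T$, scale $\lambda>0$
\STATE Set $x_0\leftarrow0$ and $M\leftarrow9m^2T^2$; obtain the trader's position $F_0$
\FOR{$s=1,2,\dots$}
\STATE Receive $g_s$; let $F_s(z)$ be the trader's position on the path $x_0,\dots,x_{s-1},z$
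\STATE Define $v_s(z)=f_s+\lambda(F_s(z)-F_{s-1})$ and set $z_1\leftarrow0$
\STATE For $i=1,\dots,M-1$, let $z_{i+1}$ be the projection of $z_i+v_s(z_i)/(3\lambda\sqrt M)$ onto $\widetilde K$
\STATE Draw $i$ uniformly from $\{1,\dots,M\}$; set $x_s\leftarrow z_i$ and $F_s\leftarrow F_s(z_i)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Reduction to Trading]
\label{thm:tuned}
Run Algorithm~\ref{alg:prices} with a $\kappa$-trader on a fixed sequence
$g_1,\dots,g_t$, where $t\le T$. If $\lambda\ge\kappa c_m\Rad_t$, then the
predictions $w_s=P\,\E x_{s-1}$ satisfy $\Regret_t(u)\le5\lambda$ for all $u\in K$.
\end{theorem}

Algorithm~\ref{alg:main} estimates these expectations by simulation, and it finds
$\lambda$ by monitoring its own regret.

\begin{algorithm}[t]
\caption{OLO for a norm given by a formula}
\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Horizon $T$, confidence level $\delta\in(0,1)$
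\STATE Set $\lambda\leftarrow0$ and $n\leftarrow\lceil m^2T^2(1+\sqrt{2\ln(T/\delta)})^2\rceil$; start an epoch
\FOR{$t=1,\dots,T$}
\STATE Make $n$ fresh independent runs of Algorithm~\ref{alg:prices} on the past rewards of the current epoch
\STATE Predict $w_t=P\widehat x$, where $\widehat x$ is the average of their last prices ($\widehat x=0$ if $\lambda=0$)
\STATE Receive $g_t\in\R^d$
\IF{$\norm{g_t}_*>\lambda$, or the epoch's regret against some $u\in K$ exceeds $6\lambda$}
\STATE Set $\lambda\leftarrow\max\{2\lambda,\norm{g_t}_*\}$; a new epoch starts in round $t+1$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Regret Bound for Formulas]
\label{thm:main}
Let a norm be given by a formula of size $m$ and depth $h$, and let $K$ be closed
and convex with $0\in K\subseteq\cB$. Algorithm~\ref{alg:main} runs in time
polynomial in $m$, $h$, $T$ and $\ln(1/\delta)$. Against any adaptive adversary,
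with probability at least $1-\delta$,
\[
\forall t\le T\quad\forall u\in K\qquad\Regret_t(u)\le\Gamma\Rad_t\;,
\qquad\text{where}\quad\Gamma=192\,\kappa_0\sqrt{\ln(8m)}\,(10\log_24m)^h
\]
and $\kappa_0$ is given in \eqref{eq:kappa}.
\end{theorem}

No bound on the rewards is assumed. Restarting with horizons $1,2,4,\dots$ and
confidence levels $\delta/2,\delta/4,\dots$ removes the need to know $T$, at the
cost of a further factor $\log_2(2t)$.

\section{From Trading and Coin Betting to Unconstrained OLO}

We now take $K=\R^d$ and assume $\norm{g_t}_*\le1$. Following~\cite{OP16}, we bound
the regret by making wealth grow. Following~\cite{CS19}, we let an inner learner
choose a vector-valued betting fraction.

Split an endowment $\epsilon>0$ equally among $J=\lceil\log_2(2T)\rceil$ gamblers,
indexed by $\eta\in\{2^{-1},\dots,2^{-J}\}$. Each runs its own copy of
Algorithm~\ref{alg:main} on $\cB$, with confidence level $\delta/J$. If its wealth
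is $W_{t-1}$ and its copy predicts $z_t$, the gambler bets $\eta W_{t-1}z_t$ and
passes the reward $g_t/(1+\eta\ip{g_t}{z_t})$ to the copy. The prediction $w_t$ is
the sum of the $J$ bets.

\begin{theorem}[Regret Bound for Unconstrained OLO]
\label{thm:free}
With probability at least $1-\delta$, for all $u\in\R^d$,
\[
\Regret_T(u)\le\epsilon+\norm{u}\Bigl(\bigl(2\Gamma+4\sqrt{\Lambda_u}\bigr)\Rad_T+2\Lambda_u\Bigr)\;,
\qquad\Lambda_u=\ln\Bigl(e+\frac{8T^2\norm{u}}{\epsilon}\Bigr)\;.
\]
\end{theorem}

The proof is in Appendix~\ref{app:free}. Up to logarithmic terms, this is the
Hilbert-space guarantee of~\cite{OP16} for every norm of bounded depth, with
$\sqrt T$ replaced by the complexity of the observed rewards.

\section{Applications to Minimax Regret}

For a bounded set $G=-G$ of rewards, let $\Val_T(K,G)$ be the minimax expected
regret of learners that know $G$ and have unlimited computing power.

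\begin{corollary}[Optimality for All Reward Sets]
\label{cor:minimax}
Suppose that $0\in K\subseteq\cB\subseteq\alpha(K-K)$. For every bounded symmetric
$G$ and all rewards in $G$, with probability at least $1-\delta$,
Algorithm~\ref{alg:main} has regret at most $2\alpha\Gamma\Val_T(K,G)$. For $K=\cB$
the bound is $\Gamma\Val_T(K,G)$.
\end{corollary}
\begin{proof}
We have $\Rad_T\le2\alpha\,\E\max_{u\in K}\sum_t\sigma_t\ip{g_t}{u}$. The
expectation is the expected regret of every learner on the rewards $\sigma_tg_t\in G$.
\end{proof}

\textbf{Polytopes.} A symmetric polytope $\{u:|\ip{a_i}{u}|\le1,\ i\le m\}$ has
depth one and scalar leaves. So do the convex hull of $\pm a_1,\dots,\pm a_m$ and
the Minkowski sum of the segments $[-a_i,a_i]$. In these cases
$\Gamma=O(\log^{3/2}2m)$, independently of $T$. The first class contains the bounded
Lipschitz functions on any finite metric space.

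\textbf{Structured norms.} Graph total variation with box constraints, overlapping
group norms, low-rank-plus-sparse norms, spectral and trace norms of Hankel
matrices, and sums of trace norms of tensor unfoldings all have depth at most two.
Intersections, Minkowski sums and convex hulls of unit balls add one layer. Linear
images and intersections with subspaces add none.

\textbf{Unitarily invariant norms.} Let $\norm{\cdot}_\phi$ be such a norm on
$n\times n$ matrices, and let $\phi(k)$ be its value on a rank-$k$ orthogonal
projection. The sum of the $k$ largest singular values of $X$ is
$\norm{X}_{(k)}=\min_{A+B=X}(\norm{A}_{\tr}+k\norm{B}_\op)$. The depth-two norm
$\norm{X}=\max_{k=1,2,4,\dots\le n}\frac{\phi(k)}{k}\norm{X}_{(k)}$ satisfies
\[
\norm{X}\le\norm{X}_\phi\le\log_2(2n)\norm{X}\;.
\]
For the first inequality, average the top $k$ singular values and drop the rest.
For the second, group the singular values into index ranges $[k,2k)$. By
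Corollary~\ref{cor:minimax}, all such norms, including $\ell_p$ and Schatten norms,
may serve as leaves at the cost of two more layers and one more logarithm.

\textbf{Non-symmetric sets.} After a translation, Corollary~\ref{cor:minimax}
applies with $\alpha=1$ whenever $K-K$ is the unit ball of a formula. For the
simplex, $K-K=\{v:\sum_iv_i=0,\ \norm{v}_1\le2\}$, so learning with expert advice is
covered.

A logarithmic loss relative to $\Rad_T$ cannot be avoided. The standard binary-tree
construction, recalled in Appendix~\ref{app:lower}, gives the following.

\begin{proposition}
\label{prop:lower}
For every $T\ge1$ there is a norm of depth one and size $m=2^T$ such that every
learner on its unit ball has, on some sequence of nonzero rewards, expected regret
at least $\frac13\sqrt{\log_2m}\,\Rad_T$.
\end{proposition}

\section{Discussion of the Results}

For norms of bounded depth, a description of the decision set is enough to obtain
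an efficient and nearly optimal learner. The reduction separates three tasks that
are usually solved together when a regularizer is designed. The trader handles the
formula, the balance condition handles the constraints and the rewards, and coin
betting handles the size of the competitor.

The result has limits. The running time is a polynomial of high degree, so the
algorithm is not practical as stated. On a Hilbert ball or a simplex, specialized
algorithms are faster and lose fewer logarithms. The factor $\Gamma$ is exponential
in the depth, and we do not know whether this is necessary. The main question we
leave open is whether nearly minimax regret is efficiently attainable for every
decision set described by a linear or semidefinite program of polynomial size.

\begin{thebibliography}{99}
\small
\bibitem{ABPST13} B. Acciaio, M. Beiglb\"ock, F. Penkner, W. Schachermayer and J. Temme. A trajectorial interpretation of Doob's martingale inequalities. \emph{Ann. Appl. Probab.}, 2013.
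\bibitem{BS15} M. Beiglb\"ock and P. Siorpaes. Pathwise versions of the Burkholder--Davis--Gundy inequality. \emph{Bernoulli}, 2015.
\bibitem{Burk73} D. L. Burkholder. Distribution function inequalities for martingales. \emph{Ann. Probab.}, 1973.
\bibitem{CO18} A. Cutkosky and F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. \emph{COLT}, 2018.
\bibitem{CS19} A. Cutkosky and T. Sarl\'os. Matrix-free preconditioning in online learning. \emph{ICML}, 2019.
\bibitem{DG99} V. de la Pe\~na and E. Gin\'e. \emph{Decoupling: From Dependence to Independence}. Springer, 1999.
\bibitem{DHS11} J. Duchi, E. Hazan and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. \emph{JMLR}, 2011.
\bibitem{FRS15} D. J. Foster, A. Rakhlin and K. Sridharan. Adaptive online learning. \emph{NeurIPS}, 2015.
\bibitem{FRS17} D. J. Foster, A. Rakhlin and K. Sridharan. ZigZag: A new approach to adaptive online learning. \emph{COLT}, 2017.
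\bibitem{FRS18} D. J. Foster, A. Rakhlin and K. Sridharan. Online learning: Sufficient statistics and the Burkholder method. \emph{COLT}, 2018.
\bibitem{FH21} D. P. Foster and S. Hart. Forecast hedging and calibration. \emph{J. Political Economy}, 2021.
\bibitem{GSJ24} K. Gatmiry, J. Schneider and S. Jegelka. Computing optimal regularizers for online linear optimization. arXiv:2410.17336, 2024.
\bibitem{GHS20} U. Ghai, E. Hazan and Y. Singer. Exponentiated gradient meets gradient descent. \emph{ALT}, 2020.
\bibitem{HNVW16} T. Hyt\"onen, J. van Neerven, M. Veraar and L. Weis. \emph{Analysis in Banach Spaces, Volume I}. Springer, 2016.
\bibitem{JMMM26} R. Jiang, Z. Mhammedi, M. Mohri and A. Mokhtari. Adaptive matrix online learning through smoothing with guarantees for nonsmooth nonconvex optimization. arXiv:2602.08232, 2026.
\bibitem{KL17} T. Koren and R. Livni. Affine-invariant online optimization and the low-rank experts problem. \emph{NeurIPS}, 2017.
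\bibitem{LO94} R. Lata{\l}a and K. Oleszkiewicz. On the best constant in the Khinchin--Kahane inequality. \emph{Studia Math.}, 1994.
\bibitem{OP16} F. Orabona and D. P\'al. Coin betting and parameter-free online learning. \emph{NeurIPS}, 2016.
\bibitem{PX97} G. Pisier and Q. Xu. Non-commutative martingale inequalities. \emph{Comm. Math. Phys.}, 1997.
\bibitem{RS17} A. Rakhlin and K. Sridharan. On equivalence of martingale tail bounds and deterministic regret inequalities. \emph{COLT}, 2017.
\bibitem{SST11} N. Srebro, K. Sridharan and A. Tewari. On the universality of online mirror descent. \emph{NeurIPS}, 2011.
\bibitem{Tropp15} J. A. Tropp. An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.}, 2015.
\bibitem{TRW05} K. Tsuda, G. R\"atsch and M. K. Warmuth. Matrix exponentiated gradient updates for on-line learning and Bregman projection. \emph{JMLR}, 2005.
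\bibitem{ZAT25} B. H. Zhang, I. Anagnostides, E. Tewolde, R. E. Berker, G. Farina, V. Conitzer and T. Sandholm. Expected variational inequalities. \emph{ICML}, 2025.
\bibitem{Zin03} M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. \emph{ICML}, 2003.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:leaves}}
\label{app:leaves}

For the Euclidean norm take $F_s=-x_s$. Then \eqref{eq:contrarian} holds with
squared norms in place of squares, and the volatility is at most $\sqrt V$.

The matrix cases use two tools. For positive definite $A,B$, let
$D(A,B)=\tr(A\ln A-A\ln B-A+B)$. Then
\begin{equation}
\label{eq:hellinger}
\norm{A^{1/2}-B^{1/2}}_2^2\le D(A,B)\;.
\end{equation}
For scalars this follows from $\ln\sqrt{b/a}\le\sqrt{b/a}-1$. If $(a_i,u_i)$ and
$(b_j,v_j)$ are orthonormal eigenpairs of $A$ and $B$, each side of
\eqref{eq:hellinger} is the sum of its scalar values at $(a_i,b_j)$ with weights
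$\ip{u_i}{v_j}^2$. This proves the general case.

Next, let $\cD_t$ be the set of intervals $[a2^j,(a+1)2^j]\subseteq[0,t]$ with
integers $a,j\ge0$. For $t\le T$, the \emph{level} $j$ lies in $\{0,\dots,q-2\}$.
Given symmetric matrices $\xi_0,\xi_1,\dots$, put
\[
\cE_t(\xi)=\sum_{[a,b]\in\cD_t}\norm{\xi_b-\xi_a}_2^2\;,\qquad
Y_t=q\Bigl(\xi_0^2+\sum_{[a,b]\in\cD_t}(\xi_b-\xi_a)^2\Bigr)\;.
\]

\begin{lemma}[Increasing Majorant]
\label{lem:majorant}
For $s\le t\le T$ we have $\xi_s^2\preceq Y_s\preceq Y_t$ and
$\tr Y_t=q(\tr\xi_0^2+\cE_t(\xi))$.
\end{lemma}
\begin{proof}
The binary expansion of $s$ writes $\xi_s$ as $\xi_0$ plus at most $q-1$ increments
over distinct intervals of $\cD_s$. For at most $q$ symmetric matrices,
$(\sum_iB_i)^2\preceq q\sum_iB_i^2$. This gives $\xi_s^2\preceq Y_s$. The other
claims follow from the definition.
\end{proof}

Below, the prices are $X_0,X_1,\dots$ and $\Delta_s=X_s-X_{s-1}$.

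\subsection{Spectral Norm}

Let $\eta=1/(4q^2)\le1/16$ and define
\[
V_t=\sum_{s=1}^t\Delta_s^2\;,\qquad
\rho_t=\frac{e^{\eta V_t}}{\tr e^{\eta V_t}}\;,\qquad
\Phi_t=\ln\frac{\tr e^{\eta V_t}}{n}\;.
\]
Then $\Phi_0=0$, $\Phi_t\ge0$ and $\eta\norm{V_t}_\op\le\Phi_t+\ln n$. Since
$\Delta_s^2\preceq4I$, we have $e^{\eta\Delta_s^2}\preceq I+2\eta\Delta_s^2$. The
Golden--Thompson inequality $\tr e^{A+B}\le\tr(e^Ae^B)$ therefore gives
\begin{equation}
\label{eq:gt}
\Phi_s-\Phi_{s-1}\le2\eta\tr(\rho_{s-1}\Delta_s^2)\le\tfrac12\;.
\end{equation}

Apply Lemma~\ref{lem:majorant} to $\xi_t=\rho_t^{1/2}$. For $a\le b$,
\eqref{eq:hellinger} yields
\[
\norm{\xi_b-\xi_a}_2^2\le D(\rho_a,\rho_b)
=\Phi_b-\Phi_a-\eta\tr\bigl(\rho_a(V_b-V_a)\bigr)\le\Phi_b-\Phi_a\;.
\]
In particular $\Phi$ is nondecreasing. These bounds telescope at each level, so
$\tr Y_t\le q+q^2\Phi_t$.

Take the position $F_t=-(Y_tX_t+X_tY_t)$. Its trace norm is at most $2\tr Y_t$.
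Because $\rho_{s-1}\preceq Y_{s-1}\preceq Y_s$,
\begin{align*}
\ip{F_{s-1}}{\Delta_s}
&=\tr\bigl(Y_{s-1}(\Delta_s^2+X_{s-1}^2-X_s^2)\bigr)\\
&\ge\tr(\rho_{s-1}\Delta_s^2)+\tr(Y_{s-1}X_{s-1}^2)-\tr(Y_sX_s^2)\;.
\end{align*}
Summing, and using \eqref{eq:gt} and $X_t^2\preceq I$, we get
\[
\Gain_t\ge\frac{\Phi_t}{2\eta}-\tr Y_t\ge q^2\Phi_t-q\;.
\]

To keep the positions bounded, restart this strategy from the current price as soon
as $\Phi_t\ge1$. Every position taken then has trace norm at most
$2(q+q^2)\le3q^2$. A completed run gains at least $q^2-q\ge q^2/2$, and the
unfinished run gains at least $-q\ge-q^2/2$. In every run $\Phi\le2$ by
\eqref{eq:gt}, so $\norm{V}_\op\le4q^2(2+\ln n)\le4q^2\ln(8n)$. By
\eqref{eq:khintchine}, the volatility of a run is at most $3q\ln(8n)$.

Divide the positions by $3q^2$. After $r$ completed runs the gain is at least
$(r-1)/6$, and the volatility is at most $3(r+1)q\ln(8n)$. Hence the gain is at
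least $\vol/(18q\ln(8n))-1/3$.

\subsection{Trace Norm}

For symmetric $X$ with $\norm{X}_{\tr}\le1$, define the commuting matrices
\[
X^\pm=\tfrac12\Bigl(\sqrt{X^2+4n^{-2}I}\pm X\Bigr)\;,\qquad
H(X)=\ln(nX^+)=-\ln(nX^-)\;.
\]
We have $X=X^+-X^-$, $X^+X^-=n^{-2}I$ and $0\prec X^\pm\preceq2I$. Consequently
$\norm{H(X)}_\op\le\ln(2n)$. Also $2\le\tr(X^++X^-)\le3$ and
$0\le\tr(XH(X))\le\ln(2n)$. So the function
\[
\psi(X)=\tr\bigl(XH(X)-X^+-X^-\bigr)
\]
varies by at most $1+\ln(2n)$ on the unit ball. Expanding the definition of $D$
gives, for two prices $X$ and $Z$,
\begin{equation}
\label{eq:bregman}
\ip{-H(X)}{Z-X}=D(Z^+,X^+)+D(Z^-,X^-)-\psi(Z)+\psi(X)\;.
\end{equation}

For each level $j=0,\dots,q-2$, take the position $-H(X_s)$ at every time $s$
divisible by $2^j$, and hold it for $2^j$ steps. The total position has spectral
norm at most $q\ln(2n)$. Put $\xi_s^\pm=(X_s^\pm)^{1/2}$ and
$\cE=\cE_t(\xi^+)+\cE_t(\xi^-)$. Apply \eqref{eq:bregman} to every holding period
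up to time $t$, including the unfinished one at each level. The values of $\psi$
telescope, and \eqref{eq:hellinger} gives
\[
\Gain_t\ge\cE-(q-1)(1+\ln(2n))\;.
\]

It remains to bound the volatility by $\cE$. Let $\xi$ be $\xi^+$ or $\xi^-$, let
$Y_t$ be its majorant, and put $d_s=\xi_s-\xi_{s-1}$. Then
$\xi_s^2-\xi_{s-1}^2=\xi_sd_s+d_s\xi_{s-1}$. By Lemma~\ref{lem:majorant},
$\xi_s=Y_t^{1/2}C_s$ with $\norm{C_s}_\op\le1$ for all $s\le t$. Therefore
\[
\E\Bigl\|\sum_s\sigma_s\xi_sd_s\Bigr\|_{\tr}
\le\sqrt{\tr Y_t}\;\E\Bigl\|\sum_s\sigma_sC_sd_s\Bigr\|_2
\le\sqrt{\tr Y_t\cdot\cE_t(\xi)}
\le\sqrt q\,\bigl(\tr\xi_0^2+\cE_t(\xi)\bigr)\;.
\]
After transposition, the same bound holds for $\sum_s\sigma_sd_s\xi_{s-1}$. Adding
the four terms gives $\vol\le2\sqrt q\,(3+\cE)$. Thus
\[
\Gain_t\ge\frac{\vol}{2\sqrt q}-3-(q-1)(1+\ln(2n))\ge\frac{\vol}{2\sqrt q}-2q\ln(8n)\;.
\]
Dividing the positions by $2q\ln(8n)$ gives a $4q^{3/2}\ln(8n)$-trader. \qed

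\section{Proof of Theorem~\ref{thm:gates}}
\label{app:gates}

Let $N_j$ be the norm of child $j$, let $x_{s,j}$ be its part of the price, and let
$\vol_j$ be its volatility up to time $t$.

\subsection{Maximum}

Here $N=\max_jN_j$, $N^*=\sum_jN_j^*$ and $\vol=\max_j\vol_j$. Gambler $j$ starts
with wealth $1/k$ and proceeds in runs. Suppose a run begins with wealth $a$. The
gambler starts a fresh copy of the child's trader at the current price and holds
$a/2$ times its position. If the copy has gained $y$, the gambler's wealth is
$a(1+y/2)$. The run ends as soon as $y\ge2$.

Since $y\ge-1$ at all times, the wealth is at least $a/2$. It is therefore positive
and at least the dual norm of the gambler's position. One step changes $y$ by at
most $2$, so $y\le4$, and the volatility of any run is at most
$\kappa(y+1)\le5\kappa$. Each completed run at least doubles the wealth. If gambler
$j$ has completed $r_j$ runs, its wealth is thus at least $2^{r_j}/(2k)$, and
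$\vol_j\le5\kappa(r_j+1)$.

Let $W_s$ be the total wealth, so that $W_0=1$. Take the combined position of the
gamblers divided by $W_s$. Its dual norm is at most $1$, and for every $j$ its gain
is
\[
\sum_{s=1}^t\frac{W_s-W_{s-1}}{W_{s-1}}\ge\ln W_t\ge r_j\ln2-\ln(2k)
\ge\frac{\ln2}{5\kappa}\vol_j-\ln(4k)\;.
\]
Dividing the positions by $\ln(4k)\ge1$ gives a $5\log_2(4k)\,\kappa$-trader.

\subsection{Sum}

Here $N=\sum_jN_j$, $N^*=\max_jN_j^*$ and $\vol=\sum_j\vol_j$. Put
$r=\lceil\log_2k\rceil$ and call $2^{-r},\dots,2^{-1},1$ the \emph{scales}. Fix a
child $j$, and let $\theta_t$ be the smallest scale that is at least
$\max_{s\le t}N_j(x_{s,j})$. The position in this child has two parts.

For the first part, call a maximal time interval on which $\theta_s$ is constant a
\emph{phase}. In a phase with scale $\theta$, run a fresh copy of the child's
trader on the prices $x_{s,j}/\theta$ and hold its position. The gain on the steps
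inside the phase is at least their volatility divided by $\kappa$, minus $\theta$.
The step entering the phase, if there is one, has norm at most $2\theta$. It loses
at most $2\theta$ and adds at most $2\theta$ to the volatility. The scales of all
phases sum to at most $2\theta_t$. Since $\kappa\ge1$, the first part gains at least
\[
\vol_j/\kappa-10\,\theta_t\;.
\]

For the second part, consider each of the $r$ scales $\theta<1$. At the first time
$s$ with $N_j(x_{s,j})>\theta$, choose $y$ with $N_j^*(y)=1$ and
$\ip{y}{x_{s,j}}=N_j(x_{s,j})$, and add $-10y$ to the position permanently. Such a
$y$ is a subgradient of $N_j$ and is computed along the formula. By time $t$ this
trade gains at least $10(\theta-N_j(x_{t,j}))$. The scales crossed by time $t$ are
those below $\theta_t$, and they sum to $\theta_t-2^{-r}$. So the second part gains
at least
\[
10\bigl(\theta_t-2^{-r}-rN_j(x_{t,j})\bigr)\;.
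\]

Add the two parts and sum over $j$. Since $k2^{-r}\le1$ and $N(x_t)\le1$, the total
gain is at least $\vol/\kappa-10(r+1)$. The position has dual norm at most $1+10r$.
Dividing it by $10(r+1)\le10\log_2(4k)$ completes the proof. \qed

\section{Proofs for Section~\ref{sec:reduction}}
\label{app:reduction}

\begin{proof}[Proof of Lemma~\ref{lem:pairing}]
Let $S=\sum_s\sigma_sg_s$ and $U=\sum_s\sigma_s(x_s-x_{s-1})$. Because $\cL$ is a
subspace, $U\in\cL$, and hence $\norm{PU}\le N(U)$. By orthogonality of the signs
and \eqref{eq:kahane},
\[
\sum_s\ip{f_s}{x_s-x_{s-1}}=\E\ip{S}{PU}\le\E\bigl[\norm{S}_*N(U)\bigr]
\le\sqrt2\,\Rad_t\,\bigl(\E N(U)^2\bigr)^{1/2}\;.
\]
Let $Z_b$ be the leaf norm of $U_b$ and let $R=\max_bZ_b/\E Z_b$, with $0/0=0$. The
gates are monotone and homogeneous, so $N(U)\le R\cdot\vol$. There are at most $m$
leaves. With $p=\ln(8m)\ge2$, \eqref{eq:kahane} gives
$(\E R^2)^{1/2}\le(\E R^p)^{1/p}\le m^{1/p}\sqrt{2p}\le e\sqrt{2p}$. Finally,
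$2e\sqrt p\le c_m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tuned}]
Fix $x^*\in\widetilde K$ with $Px^*=u$. By \eqref{eq:round}, $x^*$ and all positions
have Euclidean norm at most $\sqrt m$. Moreover,
$\norm{f_s}_2^2=\ip{g_s}{Pf_s}\le\sqrt m\norm{g_s}_*\norm{f_s}_2$ and
$\norm{g_s}_*\le\Rad_t\le\lambda$. Hence $\norm{f_s}_2\le\lambda\sqrt m$ and
$\norm{v_s(z)}_2\le3\lambda\sqrt m$.

With step size $\gamma=1/(3\lambda\sqrt M)$, the regret bound for projected gradient
steps~\cite{Zin03}, which holds for arbitrary vectors $v_s(z_i)$, reads
\[
\frac1M\sum_{i=1}^M\ip{v_s(z_i)}{x^*-z_i}
\le\frac{m}{2\gamma M}+\frac{9\gamma\lambda^2m}{2}
=\frac{3\lambda m}{\sqrt M}=\frac\lambda T\;.
\]
Therefore $\E\ip{f_s+\lambda(F_s-F_{s-1})}{x^*-x_s}\le\lambda/T$. Sum over $s\le t$
and apply \eqref{eq:parts} with $x^*$ in place of $u$. The boundary terms are at most
$2$ and $1$ in absolute value, so
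\[
\E\sum_{s=1}^t\ip{f_s}{x^*-x_s}\le4\lambda-\lambda\,\E\Gain_t
\le5\lambda-\frac\lambda\kappa\,\E\vol(x_0,\dots,x_t)\;.
\]
Lemma~\ref{lem:pairing} holds for every realization of the prices. Adding its
expectation gives
\[
\Regret_t(u)=\E\sum_{s=1}^t\ip{f_s}{x^*-x_{s-1}}
\le5\lambda+\Bigl(c_m\Rad_t-\frac\lambda\kappa\Bigr)\E\vol(x_0,\dots,x_t)\le5\lambda\;.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition on the history before some round. The vector $\widehat x$ is an average of
$n$ independent, identically distributed vectors of Euclidean norm at most
$\sqrt m$. Their mean $\bar x$ is the expected price in Theorem~\ref{thm:tuned} for
the past rewards of the epoch. We have $\E\norm{\widehat x-\bar x}_2\le\sqrt{m/n}$,
and the bounded differences inequality gives
\[
\Pr\Bigl[\norm{\widehat x-\bar x}_2>\sqrt{m/n}+a\Bigr]\le e^{-na^2/(2m)}\;.
\]
By the choice of $n$ and a union bound, with probability at least $1-\delta$ we have
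$\norm{\widehat x-\bar x}_2\le1/(T\sqrt m)$ in all rounds. Assume this event and fix
$t\le T$.

Consider an epoch with $\lambda\ge\kappa c_m\Rad_t$. By the contraction principle,
every block of rounds within $[1,t]$ has complexity at most $\Rad_t$, and each of
its rewards has dual norm at most $\lambda$. Theorem~\ref{thm:tuned} holds for every
fixed sequence, so it holds for the realized one. The sampling error adds at most
$\lambda\sqrt m/(T\sqrt m)=\lambda/T$ per round. Thus the epoch's regret stays at
most $6\lambda$, and the epoch does not end by round $t$.

It follows that all values taken by $\lambda$ up to the end of round $t$ are at most
$2\kappa c_m\Rad_t$. They at least double from one epoch to the next, so they sum to
at most $4\kappa c_m\Rad_t$. An epoch that ends with the change from $\lambda$ to
$\lambda'$ has regret at most $6\lambda+2\lambda'$, because its last round
contributes at most twice the dual norm of the reward. The unfinished epoch has
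regret at most $6\lambda$. Altogether,
\[
\Regret_t(u)\le8\cdot4\kappa c_m\Rad_t=\Gamma\Rad_t\;.
\]

Each round uses at most $nTM$ projections and evaluations of the trader, and two
linear optimizations. The trader keeps one active copy for each node of the formula,
and each evaluation takes polynomial time.
\end{proof}

\section{Proof of Theorem~\ref{thm:free}}
\label{app:free}

A gambler's wealth satisfies $W_t=W_{t-1}(1+\eta\ip{g_t}{z_t})>0$. So the total
reward is at least $W_T-\epsilon$ for each gambler, which settles the case $u=0$.
For $u\ne0$, put $z=u/\norm{u}$ and $S=\sum_tg_t$.

Assume that Theorem~\ref{thm:main} holds for all $J$ copies. The rewards passed to a
copy are the $g_t$ multiplied by numbers in $[0,2]$, so their complexity is at most
$2\Rad_T$. By concavity of the logarithm,
\[
\sum_t\ln(1+\eta\ip{g_t}{z})-\sum_t\ln(1+\eta\ip{g_t}{z_t})
\le\eta\sum_t\frac{\ip{g_t}{z-z_t}}{1+\eta\ip{g_t}{z_t}}\le2\eta\Gamma\Rad_T\;.
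\]
We have $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$, and $\sum_t\ip{g_t}{z}^2\le2\Rad_T^2$ by
\eqref{eq:kahane}. Hence
\[
W_T\ge\frac\epsilon J\exp\Bigl(\eta\bigl(\ip{S}{z}-2\Gamma\Rad_T-2\eta\Rad_T^2\bigr)\Bigr)\;.
\]
For $a,c>0$ and all real $y$, we have
$ay-ce^{\eta y}\le\frac a\eta\ln\frac a{c\eta}$. Take $a=\norm{u}$ and
$c=\epsilon/J$. Since $J/\eta\le8T^2$,
\[
\Regret_T(u)\le\epsilon+\norm{u}\ip{S}{z}-W_T
\le\epsilon+\norm{u}\Bigl(2\Gamma\Rad_T+2\eta\Rad_T^2+\frac{\Lambda_u}\eta\Bigr)\;.
\]
Choose the largest $\eta$ in the grid with $\eta\Rad_T\le\sqrt{\Lambda_u}$. It exists
because $\Rad_T\le T$ and $\Lambda_u\ge1$. Either $\eta=1/2$ or
$1/\eta\le2\Rad_T/\sqrt{\Lambda_u}$. In both cases the last two terms sum to at most
$4\sqrt{\Lambda_u}\Rad_T+2\Lambda_u$. \qed

\section{Proof of Proposition~\ref{prop:lower}}
\label{app:lower}

Index the coordinates by sign strings of length less than $T$. For
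$a\in\{\pm1\}^T$, let $u_a$ have the entry $a_t$ at coordinate
$(a_1,\dots,a_{t-1})$ for each $t\le T$, and zeros elsewhere. As functions of $a$,
the coordinates are nonzero and orthogonal, so the $u_a$ span the space. The convex
hull of the $\pm u_a$ is therefore the unit ball of a norm of depth one and size
$2^T$.

Draw $a$ uniformly, and let $g_t$ be $a_t$ times the basis vector indexed by
$(a_1,\dots,a_{t-1})$. Every learner has expected reward $0$, while $u_a$ earns $T$.
So for some $a$ the expected regret is at least $T$.

For any $b$, the sequence $\ip{g_t}{u_b}$ equals $1$ before the first disagreement of
$b$ with $a$, equals $-1$ at that time, and equals $0$ afterwards. By Doob's maximal
inequality,
\[
\Rad_T\le1+\E\max_{t\le T}\Bigl|\sum_{s\le t}\sigma_s\Bigr|\le1+2\sqrt T\le3\sqrt T\;.
\]
The expected regret is thus at least $\frac13\sqrt T\,\Rad_T$, and $T=\log_2m$. \qed

\end{document}
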